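\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{Exact Rates and Sharp Tolerances for Adaptive Sampling\\ in Stochastic Optimization with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case linear rate of the stochastic projected gradient method when the sample size controls only the relative mean-square error $\theta$ of the projected step. The gradient estimates may be biased. For an $L$-smooth, $\mu$-strongly convex objective and a step size $\alpha\le 1/L$, the rate is the larger of $1-(1-\theta)\alpha\mu$ and a root of an explicit cubic. It equals the former whenever $\theta\le 7/9$. Beiser, Keith, Urbainczyk, and Wohlmuth proved linear convergence under a stronger condition, for $\theta=O(\alpha\mu)$. We also find the sharp threshold on $\theta$, above which the method can fail even with unbiased samples. For $\alpha=1/L$, its square tends to $(\sqrt5-1)/2$ as $\mu/L\to0$. Sharp thresholds are obtained for convex objectives, non-convex objectives, and non-convex constraints as well. As an application, we prove linear convergence for the smoothed conditional value-at-risk with nested quantile estimation.
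\end{abstract}

\section{Introduction}

This paper concerns stochastic programs of the form
\begin{equation}\label{eq:P}
\min_{x\in C}\ \big\{F(x)=\mathcal R[f(x;\xi)]\big\},
\end{equation}
where $C\subseteq\R^n$ is nonempty and closed, $\xi$ is random, and $\mathcal R$ is the expectation or another risk measure. Let $P$ be the Euclidean projection onto $C$. Starting from a given $x_0\in C$, stochastic projected gradient descent (SPGD) forms an estimate $g_k$ of $\nabla F(x_k)$ from a sample set $S_k$ and sets
\begin{equation}\label{eq:SPGD}
x_{k+1}=P(x_k-\alpha g_k).
\end{equation}
With exact gradients, the next point would be $Q(x_k)$, where $Q(x)=P(x-\alpha\nabla F(x))$. The vector $R(x)=(x-Q(x))/\alpha$ is the \emph{reduced gradient}.

An adaptive sampling method chooses $|S_k|$ so that the sampling error is at most a fraction $\theta$ of $\|R(x_k)\|$. Beiser, Keith, Urbainczyk, and Wohlmuth \cite{BKUW} impose
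\begin{equation}\label{eq:full}
\E_k\|g_k-\nabla F(x_k)\|^2\le\theta^2\|R(x_k)\|^2,
\end{equation}
where $\E_k$ is the expectation given the history up to $x_k$. For convex $C$, an $L$-smooth and $\mu$-strongly convex $F$, and $\alpha<1/L$, their main theorem gives linear convergence when $\theta$ is small enough. The contraction factor in their proof is below one only if $\theta<\alpha\mu/4$.

Sample sizes scale like $\theta^{-2}$, and \eqref{eq:full} also counts errors that the projection removes. We therefore bound only the error left after projection,
\begin{equation}\label{eq:step}
\E_k\|x_{k+1}-Q(x_k)\|^2\le\theta^2\|x_k-Q(x_k)\|^2,
\end{equation}
and ask how large $\theta$ may be and what rate results. We answer both questions for every $\alpha\le1/L$.

The critical tolerance $\theta_*$ is given in \eqref{eq:threshold}. For convex $F$ and $C$ it exceeds $0.786$, whatever the condition number. For $\mu>0$ and $\theta<\theta_*$, the worst-case rate is exactly $\max\{\rho_+,\rho_-\}$, where $\rho_+=1-(1-\theta)\alpha\mu$ and $\rho_-$ is a root of the cubic \eqref{eq:cubic}; see Theorems~\ref{thm:main} and~\ref{thm:sharp}. The number $\rho_+$ is the worst-case rate without constraints. The number $\rho_-$ comes from an oscillation caused by the projection, and matters only when $\theta>7/9$.

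\subsection{Literature review and motivation}

Inequality \eqref{eq:full} descends from the norm test of Carter \cite{Carter} and Byrd et al.\ \cite{Byrd}. Inequality \eqref{eq:step} is Condition~4 of \cite{BKUW}, where it is proposed for affine constraints. In that setting the projection preserves unbiasedness, which it need not do on a general convex set.

The closest results for general constraints are those of Xie et al.\ \cite{Xie} and Bollapragada and Gupta \cite{BG}. The former obtain the factor $1-\alpha\mu$ in the objective value for unbiased estimates and $\alpha<1/L$, with a tolerance independent of $\mu$. The latter allow bias, add acceleration, and bound the sample complexity. Both restrict the error $g_k-\nabla F(x_k)$ before projection, so their theorems do not apply under \eqref{eq:step}; see Remark~\ref{rem:compare}. Tight analyses of inexact proximal steps \cite{BTB,Mei} assume a small gap or residual in the proximal subproblem, which \eqref{eq:step} does not provide either.

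For $C=\R^n$ and deterministic relative errors, the exact rate $\rho_+$ is due to de Klerk, Glineur, and Taylor \cite{dKGT} and Gannot \cite[Proposition~1.5]{Gannot}. In the same model, Vasin and Gasnikov \cite{VG} show that a fixed relative error rules out Nesterov's rate for linear-span methods. We follow Gannot in working in the frequency domain, using Zames--Falb multipliers \cite{ZF} with exponential weights \cite{LRP,Freeman}. The difficulty here is that the gradient and the projection are two separate nonlinearities. Our main technical step is to construct a pair of multipliers that gives the exact rate for all parameter values.

Like the conditions analyzed in \cite{BKUW,Xie,BG}, inequality \eqref{eq:step} is idealized, since it involves the exact gradient. Jastrz\k{e}bski \cite{Jas} discusses the obstacles to enforcing such conditions from data. We do not analyze empirical tests.

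\subsection{Layout}

Section~\ref{sec:convex} proves the convergence theorems for convex constraints, and Section~\ref{sec:sharp} shows that the rate and the threshold cannot be improved. Section~\ref{sec:risk} applies the results to the conditional value-at-risk. Section~\ref{sec:nonconvex} treats arbitrary closed constraint sets.

\section{Adaptive sampling with convex constraints}\label{sec:convex}

Until Section~\ref{sec:nonconvex}, the set $C$ is convex.

\subsection{Preliminaries and notation}

We assume that $F$ is differentiable, that $F^*=\inf_CF$ is finite, and that
\begin{equation}\label{eq:curv}
\frac\mu2\|y-x\|^2\le F(y)-F(x)-\ip{\nabla F(x)}{y-x}\le\frac L2\|y-x\|^2
\qquad(x,y\in\R^n),
\end{equation}
where $L>0$ and $\mu<L$. Negative values of $\mu$ are allowed; every $L$-smooth function satisfies \eqref{eq:curv} with $\mu=-L$. Fix $0<\alpha\le1/L$ and $0<\theta<1$, and write
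\[
a=1-\alpha L,\qquad b=1-\alpha\mu,\qquad s=b+a,\qquad \ell=b-a,\qquad t=\theta^2.
\]
Then $0<\ell\le b\le s$. The function $\alpha(F-\frac\mu2\|\cdot\|^2)$ is convex and $\ell$-smooth. Cocoercivity of its gradient \cite[Theorem~2.1.5]{Nesterov} can be written as
\begin{equation}\label{eq:sector}
\big\|\alpha(\nabla F(y)-\nabla F(x))-(1-\tfrac s2)(y-x)\big\|\le\tfrac\ell2\|y-x\|.
\end{equation}
In particular, $Q$ is Lipschitz with constant $(s+\ell)/2=b$.

Define $\delta\in(0,\ell)$ and $\theta_*\in(0,1)$ by
\begin{equation}\label{eq:threshold}
\delta=\sqrt{4+\ell^2}-2,\qquad \theta_*^2=\frac{s-\delta}{s+\delta}.
\end{equation}
Since $\delta/s\le\delta/\ell$ and $\delta/\ell$ increases with $\ell$, we have $\theta_*^2\ge(\sqrt5-1)/2$ if $\mu\ge0$, and $\theta_*^2\ge\sqrt2-1$ if $\mu\ge-L$. Equality holds for $\alpha=1/L$ with $\mu=0$ and $\mu=-L$, respectively. Finally, let
\begin{equation}\label{eq:cubic}
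p(\rho)=s(\rho^2-t)\big(4(\rho+t)+s(1-t)\big)-\ell^2(\rho+t)^2.
\end{equation}
Both $(\rho^2-t)/(\rho+t)$ and $(\rho^2-t)/(\rho+t)^2$ are strictly increasing on $[\theta,\infty)$. Hence $p(\rho)/(\rho+t)^2$ increases there from $-\ell^2$ to $\infty$, and $p$ has exactly one root $\rho_->\theta$. We set
\[
\rho_+=1-(1-\theta)\alpha\mu=\theta+(1-\theta)b,\qquad \rho_*=\max\{\rho_+,\rho_-\}.
\]

\begin{lemma}\label{lem:rates}
The numbers $1-\rho_-$ and $\theta_*-\theta$ have the same sign. If $\theta\le7/9$, then $\rho_*=\rho_+$.
\end{lemma}

\begin{proof}
With $w=s(1-t)/(1+t)$ we have $p(1)/(1+t)^2=w^2+4w-\ell^2$. This has the sign of $w-\delta$, which is the sign of $\theta_*-\theta$.

For the second claim, put $w=(1-\theta)b$. Using $\ell\le b\le s$, we get
\begin{align*}
p(\rho_+)/b^2&\ge(1-\theta)(2\theta+w)\big(4\theta(1+\theta)+(5+\theta)w\big)-\big(\theta(1+\theta)+w\big)^2\\
&=t(1+\theta)(7-9\theta)+2\theta(6-5\theta-3t)w+(4-4\theta-t)w^2.
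\end{align*}
All three coefficients are nonnegative for $\theta\le7/9$.
\end{proof}

\subsection{Descent condition}

Let $R_k=(x_k-x_{k+1})/\alpha$ be the sampled reduced gradient. Our only requirement on $g_k$ is \eqref{eq:step}, restated in this notation.

\begin{condition}\label{con}
Relative accuracy of the reduced gradient: for every $k\ge0$,
\[
\E_k\|R_k-R(x_k)\|^2\le\theta^2\|R(x_k)\|^2.
\]
\end{condition}

\begin{remark}[Comparison to \cite{BKUW,Xie,BG}]\label{rem:compare}
Firm non-expansiveness of $P$ gives
\begin{equation}\label{eq:chain}
\|R_k-R(x_k)\|^2\le\ip{g_k-\nabla F(x_k)}{R_k-R(x_k)}\le\|g_k-\nabla F(x_k)\|^2.
\end{equation}
Thus \eqref{eq:full} implies Condition~\ref{con} with the same $\theta$. The conditions of \cite{BG} also bound the last term. The most general condition of \cite{Xie}, inequality (3.6) there, takes $g_k$ unbiased and bounds the mean of the middle term by $\frac\eta2\E_k\|R_k\|^2$, where $\eta=1-\alpha L$. It implies Condition~\ref{con} with $\theta=\sqrt\eta/(\sqrt2-\sqrt\eta)$, which is below $7/9$ for $\eta\le3/8$. We do not recover their result for $\eta$ near one.

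The three terms can differ by arbitrarily large factors. Suppose that $g_k$ averages i.i.d.\ gradients with mean $\nabla F(x_k)$ and covariance $\Sigma$, and that $P$ has Jacobian $J$ at $y=x_k-\alpha\nabla F(x_k)$. By the delta method, the three means multiplied by $|S_k|$ tend to $\operatorname{tr}(J\Sigma J^\top)$, $\operatorname{tr}(J\Sigma)$, and $\operatorname{tr}\Sigma$ as $|S_k|\to\infty$. If $C$ is the unit ball and $\|y\|>1$, then $\|y\|J$ is an orthogonal projection, so each limit is at least $\|y\|$ times the preceding one.
\end{remark}

Under Condition~\ref{con}, $F(x_k)$ need not decrease in expectation, because a small displacement normal to the boundary can change $F$ to first order. We compare the values $F(Q(x_k))$ instead, using the following three-point inequality.

\begin{lemma}\label{lem:three}
For all $x,y\in C$,
\begin{equation}\label{eq:three}
4\alpha\big(F(Q(x))-F(y)\big)\le(s+\delta)\|x-y\|^2-(s-\delta)\|x-Q(x)\|^2.
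\end{equation}
\end{lemma}

\begin{proof}
Translate so that $x=0$, and put $q=Q(0)$. Define $j$ by
\[
\alpha F(w)=\alpha\ip{\nabla F(0)}{w}+\tfrac{2-s}4\|w\|^2+j(w).
\]
By \eqref{eq:sector}, $\|\nabla j(w)\|\le\frac\ell2\|w\|$. Choose $\tau>0$ with $\sinh\tau=\ell/2$, so that $\cosh\tau=1+\delta/2$, and join $y$ to $q$ by the curve
\[
\gamma(r)=\frac{\sinh(\tau-r)\,y+\sinh(r)\,q}{\sinh\tau},\qquad 0\le r\le\tau.
\]
Since $\gamma''=\gamma$,
\[
j(q)-j(y)\le\frac\ell4\int_0^\tau\big(\|\gamma\|^2+\|\gamma'\|^2\big)\,dr
=\frac\ell4\ip{\gamma}{\gamma'}\Big|_0^\tau
=\frac{2+\delta}4\big(\|q\|^2+\|y\|^2\big)-\ip qy.
\]
The optimality condition for the projection gives $\alpha\ip{\nabla F(0)}{q-y}\le\ip qy-\|q\|^2$. Adding these two bounds and $\frac{2-s}4(\|q\|^2-\|y\|^2)$ proves \eqref{eq:three}.
\end{proof}

\begin{theorem}\label{thm:descent}
Assume Condition~\ref{con} with $\theta<\theta_*$, and set
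\[
V(x)=F(Q(x))+\frac\alpha4(s-\delta)\|R(x)\|^2,\qquad c=\frac\alpha4(s+\delta)(\theta_*^2-\theta^2)>0.
\]
Then $F^*\le V\le F$ on $C$, and $\E_k V(x_{k+1})\le V(x_k)-c\|R(x_k)\|^2$.
\end{theorem}

\begin{proof}
We have $V\ge F^*$ because $s\ge\delta$. Lemma~\ref{lem:three} states that $V(x)\le F(y)+\frac{s+\delta}{4\alpha}\|x-y\|^2$. The choice $y=x$ gives $V\le F$. The choice $x=x_{k+1}$, $y=Q(x_k)$ gives
\[
V(x_{k+1})\le F(Q(x_k))+\frac\alpha4(s+\delta)\|R_k-R(x_k)\|^2.
\]
Take $\E_k$ and apply Condition~\ref{con}.
\end{proof}

\subsection{A frequency-domain inequality}

The exact rate requires a finer argument. In this subsection, $\mu>0$, $\theta<\theta_*$, and $\rho=\rho_*$. Thus $\max\{b,\theta\}<\rho<1$ by Lemma~\ref{lem:rates}.

Let $\ell^2_\rho$ be the space of sequences $(y_k)_{k\in\mathbb Z}$ in $\R^n$ with $\sum_k\rho^{-2k}\|y_k\|^2<\infty$. The transform $\hat y(z)=\sum_ky_kz^{-k}$ is square integrable on the circle $|z|=\rho$, and $\oint$ denotes the mean over that circle. We call
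\[
K(z)=\kappa_0-\sum_{j\in\mathbb Z\setminus\{0\}}\kappa_jz^j
\]
\emph{admissible} if all $\kappa_j\ge0$, the series converges for $\rho^2\le|z|\le1$, and $K(1),K(\rho^2)\ge0$. For $0\le\sigma<1$ and $0\le z_0\le t$, positive multiples of
\begin{equation}\label{eq:examples}
\begin{aligned}
\frac{1-z}{1-\sigma z}&=1-(1-\sigma)\sum_{j\ge1}\sigma^{j-1}z^j,\\
\frac{(1-z)(z-t)}{z-z_0}&=1+t-z_0-z-(t-z_0)(1-z_0)\sum_{j\ge1}z_0^{j-1}z^{-j}
\end{aligned}
\end{equation}
are admissible. The next lemma is the weighted Zames--Falb inequality \cite{ZF,LRP,Freeman}, with a short proof included.

\begin{lemma}\label{lem:ZF}
Let $h$ be closed, proper, and convex with $0\in\partial h(0)$. Let $q,\nu\in\ell^2_\rho$ satisfy $\nu_k\in\partial h(q_k)$ for all $k$. If $K$ is admissible, then $\oint\re\ip{K\hat\nu}{\hat q}\ge0$, where the inner product is Hermitian.
\end{lemma}

\begin{proof}
Normalize $h(0)=0$, so that $h$ and its conjugate $h^*$ are nonnegative. Put $H=\sum_k\rho^{-2k}h(q_k)$ and $H^*=\sum_k\rho^{-2k}h^*(\nu_k)$. The Fenchel--Young inequality gives
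\[
\sum_k\rho^{-2k}\ip{\nu_{k+j}}{q_k}\le H+\rho^{2j}H^*,
\]
with equality for $j=0$. In particular, $H$ and $H^*$ are finite. By Parseval's identity the left side is $\oint\ip{z^j\hat\nu}{\hat q}$. The integral in the lemma is therefore at least $K(1)H+K(\rho^2)H^*\ge0$.
\end{proof}

We now construct a multiplier $K$ for the projection and a multiplier $M$ for the gradient.

\begin{lemma}\label{lem:cert}
There are admissible $K$ and $M$ such that
\[
\Pi:=|zX-Y|^2-t|X-Y|^2-2\re\big[KN\overline Y\big]-2\re\big[MU\,\overline{(X-U/\ell)}\big]\ge0
\]
whenever $|z|=\rho$ and $X,Y,U,N\in\mathbb C$ satisfy $Y+N=bX-U$.
\end{lemma}

\begin{proof}
We use repeatedly that $\re\frac1{1-z}$ attains its minimum over the circle at $z=-\rho$.

\smallskip
\emph{Case 1: $t\le(1-\theta)\rho$.} Here $\theta+t\le1$, so $\theta<7/9$ and $\rho=\rho_+$. Put $\zeta=z/\rho$ and take
\[
K=\frac\theta b(1-z),\qquad M=\theta(1-t)\frac{1-z}{1-t\zeta}.
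\]
Both are admissible by \eqref{eq:examples}. Let $Z=U+N$ and $W=\frac{1-z}{1-t\zeta}U$. Then
\[
Y=bX-Z,\qquad (1-z)N=(1-z)Z-(1-t\zeta)W,\qquad MU=\theta(1-t)W.
\]
Since $\rho-b=\theta(1-b)$, the terms of $\Pi$ that contain $X$ are
\[
b\rho|(\zeta-1)X|^2+2\re\big[\big(\rho(1-\theta\zeta)Z+\theta t\zeta W\big)\overline{(\zeta-1)X}\big].
\]
Completing the square gives
\[
\Pi=\frac1{b\rho}\big|b\rho(\zeta-1)X+\rho(1-\theta\zeta)Z+\theta t\zeta W\big|^2+\frac\theta b\,\Pi',
\]
where
\[
\Pi'=(1-\theta)(1+\rho)|Z|^2-2(1-\theta t)\re[W\overline Z]
+\Big(\frac{2b(1-t)}\ell\re\frac{1-t\zeta}{1-z}-\frac{\theta t^2}\rho\Big)|W|^2.
\]
We have $b\ge\ell$, and $\frac{1-t\zeta}{1-z}=\frac t\rho+\frac{1-t/\rho}{1-z}$ has real part at least $\frac{1+t}{1+\rho}$. Also $1/\rho\le(1-\theta)/t$. Hence the determinant of the form $\Pi'$ is at least
\[
2(1-\theta)(1-t^2)-(1-\theta)\theta t(t+1-\theta)-(1-\theta t)^2=(1-\theta)(1-\theta-t)\ge0.
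\]
The coefficient of $|Z|^2$ is positive, so $\Pi'\ge0$.

\smallskip
\emph{Case 2: $t>(1-\theta)\rho$.} Put $d=\rho^2-t$ and $\chi=1-t-d/b$. From $\rho\ge\rho_+$ we get $d/b\ge(1-\theta)(\rho+\theta)$, that is,
\begin{equation}\label{eq:chi}
\chi\le(1-\theta)(1-\rho).
\end{equation}

\emph{Step 1: reduction to two scalar inequalities.} Given $K$, set
\[
B=z-t+bK,\qquad \Gamma=1-t+2\re K,\qquad M=dK/B.
\]
Suppose that $K$ and $B$ do not vanish on the circle, and that
\begin{equation}\label{eq:two}
d\,\Gamma\ge|B|^2,\qquad \re\frac{z-t}K\ge-\frac s2
\end{equation}
there. The first three terms of $\Pi$ then satisfy
\[
d|X|^2-2\re[(BX-KU)\overline Y]+\Gamma|Y|^2\ge d|X|^2-d\,|X-MU/d|^2.
\]
Thus $\Pi\ge(2\re M/\ell-|M|^2/d)|U|^2$. This is nonnegative because $\re(d/M)\ge b-s/2=\ell/2$.

Write $K=(1-z)/(b\omega)$. Using $|z-t|^2=t|1-z|^2+d(1-t)$, we find
\begin{equation}\label{eq:Psi}
d\,\Gamma-|B|^2=\frac{|1-z|^2}{|\omega|^2}\,\Psi,\qquad
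\Psi=2\re\Big[\omega\Big(1-\frac\chi{1-z}\Big)\Big]-t|\omega|^2-1.
\end{equation}
At $z=\pm\rho$, a positive value of $\omega$ gives $\Psi\ge0$ exactly when it lies in
\[
I_\pm=\Big\{\omega>0:\ \frac{(1-\theta\omega)^2}\omega\le2(1-\theta)-\frac{2\chi}{1\mp\rho}\Big\}.
\]

\emph{Step 2: the values at $z=\pm\rho$.} By \eqref{eq:chi}, $1/\theta\in I_+$. Define $\omega_1$ and $\omega_2$ by
\[
(\rho+t)\omega_1=\frac{s(1+\rho)}{2b},\qquad (\rho+t)\omega_2=2\rho-\frac{\rho-t}\theta.
\]
Both right sides exceed $\rho$, since $s\ge b$ and, in the present case, $(\rho-t)/\theta<\rho$.

We claim that $\omega_1,\omega_2\in I_-$. At $z=-\rho$, the value $\omega_1$ gives $K=2(\rho+t)/s$ and $B=\ell(\rho+t)/s$. Therefore $d\,\Gamma-|B|^2=p(\rho)/s^2$, which is nonnegative because $\rho\ge\rho_-$.

For $\omega_2$, note that $1-\theta\omega_2=2\rho(1-\theta)/(\rho+t)>0$. Moreover, $(1-\theta)\rho<t$ and $1-\theta<t/\rho<\rho$, so $(1-\theta)(1+\rho)<\rho+t$. Together with \eqref{eq:chi}, this yields
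\[
\frac{(1-\theta\omega_2)^2}{\omega_2}\le\frac{4\rho(1-\theta)^2}{\rho+t}\le\frac{4\rho(1-\theta)}{1+\rho}\le2(1-\theta)-\frac{2\chi}{1+\rho},
\]
and the claim follows.

Let $\omega_-=\min\{\omega_1,\omega_2\}$. Let $\omega_+=1/\theta$ if $\chi\ge0$, and $\omega_+=\omega_-$ if $\chi<0$. In the latter situation $I_-\subseteq I_+$. So in both situations $\omega_\pm\in I_\pm$ and $\omega_-\le\omega_+\le1/\theta$.

\emph{Step 3: the multipliers.} Define $\lambda_0,\lambda_1$ by $\lambda_1\rho\mp\lambda_0=(\rho\mp t)\omega_\pm$, and put
\[
\omega(z)=\frac{\lambda_1z-\lambda_0}{z-t}=\lambda_1+\frac{t\lambda_1-\lambda_0}{z-t}.
\]
Then $\omega(\pm\rho)=\omega_\pm$. The inequalities $(\rho-t)\omega_+<\rho<(\rho+t)\omega_-$ give $\lambda_0>0$. The inequality $\omega_-\le\omega_+$ gives $\lambda_0\le t\lambda_1$. The inequalities $\omega_+\le1/\theta$ and $\omega_-\le\omega_2$ give $\lambda_1\le1$. Hence
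\[
K=\frac{(1-z)(z-t)}{b(\lambda_1z-\lambda_0)},\qquad
M=\frac db\cdot\frac{1-z}{(1-\lambda_0)-(1-\lambda_1)z}
\]
are admissible by \eqref{eq:examples}, and neither $K$ nor $B=dK/M$ vanishes on the circle.

\emph{Step 4: verification of \eqref{eq:two}.} The real part of
\[
\frac{z-t}K=b\Big(\frac{\lambda_1-\lambda_0}{1-z}-\lambda_1\Big)
\]
is smallest at $z=-\rho$. There it equals $-b(\rho+t)\omega_-/(1+\rho)$, which is at least $-s/2$ because $\omega_-\le\omega_1$.

It remains to extend $\Psi\ge0$ from $z=\pm\rho$ to the whole circle. If $\chi<0$, then $\omega$ is a positive constant and $\Psi$ is smallest at $z=-\rho$. If $\chi\ge0$, use the variable $r=|z-t|^{-2}$, whose extreme values occur at $z=\pm\rho$. On the circle,
\[
2\re\frac1{z-t}=\frac{(\rho^2-t^2)r-1}t,\qquad
2\re\frac1{1-z}=1+\frac{(1-\rho^2)\,t\,r}{1-d(1-t)r},
\]
and the last denominator is positive. The first expression is affine in $r$, and so are $\re\omega$ and $|\omega|^2$. The second is convex in $r$. Since
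\[
\frac{\omega(z)}{1-z}=\frac{\omega(1)}{1-z}+\frac{t\lambda_1-\lambda_0}{(1-t)(z-t)},\qquad \omega(1)>0,
\]
formula \eqref{eq:Psi} shows that $\Psi$ is concave in $r$. It is nonnegative at both endpoints, and hence everywhere.
\end{proof}

\subsection{Convergence}

The main theorem follows by integrating Lemma~\ref{lem:cert} over the circle.

\begin{theorem}[Strongly convex objective]\label{thm:main}
Let $F$ satisfy \eqref{eq:curv} with $\mu>0$, let $C$ be closed and convex, and let $0<\alpha\le1/L$. Suppose that the iterates \eqref{eq:SPGD} satisfy Condition~\ref{con} with $0<\theta<\theta_*$. Then $\rho_*<1$ and, for all $T\ge0$,
\[
\big(\E\|x_T-x^*\|^2\big)^{1/2}\le\min\Big\{T+1,\ \frac1{\theta\sqrt{1-\rho_*^2}}\Big\}\,\rho_*^T\,\|x_0-x^*\|,
\]
where $x^*$ solves \eqref{eq:P}. Every $\theta\le7/9$ is allowed, and then $\rho_*=1-(1-\theta)\alpha\mu$.
\end{theorem}

\begin{proof}
Write $\rho=\rho_*$ and translate so that $x^*=0$. We first show that every $y\in\ell^2_\rho$ satisfies
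\begin{equation}\label{eq:path}
\sum_{k\in\mathbb Z}\rho^{-2k}\Big(\|y_{k+1}-Q(y_k)\|^2-t\|y_k-Q(y_k)\|^2\Big)\ge0.
\end{equation}
Let $\phi(x)=\alpha\big(F(x)-\ip{\nabla F(0)}x-\frac\mu2\|x\|^2\big)$, and set
\[
q_k=Q(y_k),\qquad u_k=\nabla\phi(y_k),\qquad \nu_k=by_k-u_k-q_k.
\]
Each of these is a Lipschitz function of $y_k$ vanishing at $0$, so all three sequences lie in $\ell^2_\rho$.

The vector $\nu_k-\alpha\nabla F(0)=y_k-\alpha\nabla F(y_k)-q_k$ is normal to $C$ at $q_k$. Hence $\nu_k\in\partial h_1(q_k)$, where $h_1$ equals $\alpha\ip{\nabla F(0)}{\cdot}$ on $C$ and $+\infty$ elsewhere. Optimality of $0$ gives $0\in\partial h_1(0)$.

Since $\phi$ is convex and $\ell$-smooth, $\psi=\phi^*-\frac1{2\ell}\|\cdot\|^2$ is closed, proper, and convex. From $y_k\in\partial\phi^*(u_k)$ we get $y_k-u_k/\ell\in\partial\psi(u_k)$. Thus $u_k\in\partial h_2(y_k-u_k/\ell)$ with $h_2=\psi^*$, and in the same way $0\in\partial h_2(0)$.

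Apply Lemma~\ref{lem:cert} to each coordinate of $(X,Y,U,N)=(\hat y,\hat q,\hat u,\hat\nu)$, sum, and integrate. By Lemma~\ref{lem:ZF} for $h_1$ and $h_2$, the two subtracted multiplier terms have nonnegative integrals. Parseval's identity now gives \eqref{eq:path}.

Fix $T$ and a realization of the iterates. Put $y_k=0$ for $k<0$, $y_k=x_k$ for $0\le k\le T$, and $y_{k+1}=Q(y_k)$ for $k\ge T$. This sequence is in $\ell^2_\rho$ because $Q$ is $b$-Lipschitz and $b<\rho$. Inequality \eqref{eq:path} becomes
\[
t\sum_{k\ge T}\rho^{-2k}\|y_k-y_{k+1}\|^2\le\rho^2\|x_0\|^2+\alpha^2\sum_{k=0}^{T-1}\rho^{-2k}\big(\|R_k-R(x_k)\|^2-t\|R(x_k)\|^2\big).
\]
By induction, Condition~\ref{con} implies that each $x_k$ is square integrable. It also implies that the last sum has nonpositive mean. Therefore
\begin{equation}\label{eq:tail}
t\,\E\sum_{k\ge T}\rho^{-2k}\|y_k-y_{k+1}\|^2\le\rho^2\|x_0\|^2.
\end{equation}
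As $x_T=\sum_{k\ge T}(y_k-y_{k+1})$, the Cauchy--Schwarz inequality yields
\[
\E\|x_T\|^2\le\frac{\rho^{2T+2}}{t(1-\rho^2)}\|x_0\|^2.
\]
For the other bound, keep only the term $k=T$ in \eqref{eq:tail}. With Condition~\ref{con}, it gives $\E\|x_{T+1}-Q(x_T)\|^2\le\rho^{2T+2}\|x_0\|^2$. Thus $e_T=(\E\|x_T\|^2)^{1/2}$ satisfies $e_{T+1}\le be_T+\rho^{T+1}e_0$, and so $e_T\le(T+1)\rho^Te_0$.

The last assertion follows from Lemma~\ref{lem:rates} and $\theta_*>0.786>7/9$.
\end{proof}

Without strong convexity, Theorem~\ref{thm:descent} gives sublinear rates for all $\theta<\theta_*$. The corresponding theorems of \cite{BKUW} require the bias of $R_k$ to be $O(\|R(x_k)\|^2)$. No separate assumption on the bias is needed here.

\begin{theorem}[General convex objective]\label{thm:convex}
Let $\mu\ge0$ and assume Condition~\ref{con} with $\theta<\theta_*$. Suppose that $\E\|x_k-x^*\|^2\le D^2$ for some minimizer $x^*$, some $D>0$, and all $k$. Put $G=\|\nabla F(x^*)\|+LD$ and $\bar x_T=\frac1T\sum_{k=T}^{2T-1}x_k$. Then, for $T\ge1$,
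\[
\E F(Q(x_T))-F^*\le\frac{D^2}{cT},\qquad \E F(\bar x_T)-F^*\le\frac{D(D+\alpha G)}{cT}.
\]
\end{theorem}

\begin{proof}
The standard inequality for the gradient mapping with $\alpha\le1/L$ \cite[Section~2.2]{Nesterov} is
\[
F(Q(x))-F^*\le\ip{R(x)}{x-x^*}-\frac\alpha2\|R(x)\|^2-\frac\mu2\|x-x^*\|^2.
\]
Since $s\le2$, it implies
\begin{equation}\label{eq:Vbound}
V(x)-F^*\le\ip{R(x)}{x-x^*}-\frac\mu2\|x-x^*\|^2.
\end{equation}
Hence $\Delta_k=\E V(x_k)-F^*$ satisfies $\Delta_k^2\le D^2\,\E\|R(x_k)\|^2$. Theorem~\ref{thm:descent} gives $0\le\Delta_{k+1}\le\Delta_k-c\Delta_k^2/D^2$. So $1/\Delta_k$ grows by at least $c/D^2$ per step while it is finite, and $\Delta_T\le D^2/(cT)$. This proves the first bound.

Summing the descent inequality gives $\frac1T\sum_{k=T}^{2T-1}\E\|R(x_k)\|^2\le D^2/(cT)^2$. By convexity,
\[
F(x_k)\le F(Q(x_k))+\alpha\ip{\nabla F(x_k)}{R(x_k)},
\]
and $\E\|\nabla F(x_k)\|^2\le G^2$. Averaging over $k$ and using the Jensen and Cauchy--Schwarz inequalities proves the second bound.
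\end{proof}

\begin{theorem}[Non-convex objective]\label{thm:nonconvex}
For any $\mu<L$, Condition~\ref{con} with $\theta<\theta_*$ implies
\[
\sum_{k\ge0}\E\|R(x_k)\|^2\le\frac{F(x_0)-F^*}c.
\]
In particular, $R(x_k)\to0$ almost surely, and $\min_{k<T}\E\|R(x_k)\|^2\le(F(x_0)-F^*)/(cT)$.
\end{theorem}

\begin{proof}
Take expectations in Theorem~\ref{thm:descent}, sum over $k$, and use $F^*\le V\le F$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} uses \eqref{eq:curv} on all of $\R^n$, whereas \cite{BKUW} states smoothness on $C$. The curve in Lemma~\ref{lem:three} stays in the triangle with vertices $x$, $y$, and $Q(x)$. Thus Theorem~\ref{thm:descent} and \eqref{eq:Vbound} need \eqref{eq:curv} and \eqref{eq:sector} only on $C$. For $\mu>0$, inequality \eqref{eq:Vbound} gives $V-F^*\le\|R\|^2/(2\mu)$. These local assumptions therefore still yield $\Delta_{k+1}\le(1-2c\mu)\Delta_k$ for every $\theta<\theta_*$.
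\end{remark}

\section{Worst-case examples}\label{sec:sharp}

Quadratic objectives in at most three dimensions show that $\rho_*$ and $\theta_*$ are optimal. The example for the threshold uses ordinary unbiased sampling, so its bias comes entirely from the projection.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $L>0$, $\mu<L$, $0<\alpha\le1/L$, and $0<\theta<1$.
\begin{enumerate}
\item[(i)] Let $\mu>0$, $\theta<\theta_*$, and $0<\rho<\rho_*$. There are a quadratic $F$ satisfying \eqref{eq:curv}, a closed convex set $C$, and deterministic estimates $g_k$ satisfying Condition~\ref{con}, such that $\|x_k-x^*\|\ge\rho^k\|x_0-x^*\|>0$ for all $k$.
\item[(ii)] Let $\theta>\theta_*$. There are a tetrahedron $C\subset\R^3$, a two-valued random variable $\xi$, and quadratics $f(\cdot\,;\xi)$ whose mean $F$ satisfies \eqref{eq:curv}, with the following property. For a suitable $x_0$, SPGD with one independent sample per iteration satisfies Condition~\ref{con}, and $\|R(x_k)\|$ is a positive constant.
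\end{enumerate}
\end{theorem}

\begin{proof}
The rate $\rho_+$ is attained for $C=\R$, $F(x)=\mu x^2/2$, and $g_k=(1-\theta)\mu x_k$. In (i) we may therefore assume $\rho_+<\rho<\rho_-$. In (ii) take $\rho=1$. In both cases $\theta<\rho\le1$ and $p(\rho)<0$.

\emph{A planar configuration.} Put
\[
\lambda=\frac{\ell(\rho+t)}{s(\rho^2-t)},\qquad \gamma=\frac{2-\ell\lambda}s.
\]
Substitution gives
\[
(\rho^2-t)\lambda^2+2(\rho+t)\gamma+1-t=\frac{p(\rho)}{s^2(\rho^2-t)}<0.
\]
Hence $\gamma<0$. Also $\gamma>-\lambda$, since $\ell\le s$. So there are linearly independent $y,q\in\R^2$ with $\|y\|=\lambda$, $\|q\|=1$, and $\ip yq=\gamma$, and the last display reads
\begin{equation}\label{eq:planar}
\|\rho y+q\|^2<t\|y-q\|^2.
\end{equation}
Let $J$ be the reflection that exchanges $y/\lambda$ and $q$, and let $A=\frac s2I+\frac\ell2J$. This symmetric matrix has eigenvalues $a$ and $b$. Moreover, $\ip{Ay}q=(s\gamma+\ell\lambda)/2=1$, so $Ay-q$ is orthogonal to $q$.

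\emph{The problem.} For $\eta,m>0$, let $w_\pm=(\pm y,\eta)$, and let $C$ be the convex hull of $w_\pm$ and $(\pm q,0)$. Define
\[
\alpha F(x',x_3)=\tfrac12\ip{x'}{(I-A)x'}+\tfrac12(1-b)x_3^2+mx_3,\qquad (x',x_3)\in\R^2\times\R.
\]
The Hessian of $F$ has eigenvalues $L,\mu,\mu$. Given $\eta$, choose $m$ with $\eta(m-b\eta)\ge|\ip{Ay-q}y|$. We claim that
\begin{equation}\label{eq:Qw}
Q(\sigma w_\pm)=\sigma(\pm q,0)\qquad(0\le\sigma\le1).
\end{equation}
Indeed, the unprojected gradient step minus $\sigma(\pm q,0)$ is $(\pm\sigma(Ay-q),\,\sigma b\eta-m)$. This vector is orthogonal to $(q,0)$ and has nonpositive inner product with $w_+$ and $w_-$. It is therefore normal to $C$ at $\sigma(\pm q,0)$.

\emph{Proof of (i).} By \eqref{eq:Qw} with $\sigma=0$, the solution is $x^*=0$. The points $x_k=\rho^k((-1)^ky,\eta)$ lie in $C$ and are generated by $g_k=(x_k-x_{k+1})/\alpha$. By \eqref{eq:Qw}, Condition~\ref{con} reduces to
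\[
\|\rho y+q\|^2+\rho^2\eta^2\le t\big(\|y-q\|^2+\eta^2\big).
\]
This holds for small $\eta$ by \eqref{eq:planar}.

\emph{Proof of (ii).} By \eqref{eq:planar}, we can fix $\eta>0$ and $\epsilon\in(0,\frac12)$ so that
\begin{equation}\label{eq:mix}
(1-\epsilon)\|y+q\|^2+\epsilon\|y-q\|^2+\eta^2\le t\big(\|y-q\|^2+\eta^2\big).
\end{equation}
Let $e\in\R^2\times\{0\}$ be orthogonal to $(q,0)$ with $\ip e{w_\pm}=\pm1$. Let $\xi$ equal $\Lambda$ with probability $1-\epsilon$, and $-\Lambda(1-\epsilon)/\epsilon$ otherwise. Since $\E\xi=0$, the function
\[
f(x;\xi)=F(x)+\frac\xi{2\alpha}\ip ex^2
\]
has mean $F$. The sampled step from $w_\pm$ ends at $P(w_\pm-\alpha\nabla F(w_\pm)\mp\xi e)$.

The vertex $w_+$ is the unique maximizer of $\ip e\cdot$ on the polytope $C$, and $w_-$ is the unique minimizer. Thus $\pm e$ is interior to the normal cone at $w_\pm$. For large $\Lambda$, the step therefore ends at $w_\mp$ with probability $1-\epsilon$, and at $w_\pm$ otherwise. Starting from $x_0=w_+$, the iterates never leave $\{w_+,w_-\}$. Condition~\ref{con} is then exactly \eqref{eq:mix}, and $\alpha^2\|R(x_k)\|^2=\|y-q\|^2+\eta^2$.
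\end{proof}

\section{Risk-averse problems}\label{sec:risk}

Fix a confidence level $\beta\in(0,1)$ and a smoothing parameter $\varepsilon>0$. The smoothed conditional value-at-risk \cite{RU,KS} leads to the objective
\begin{equation}\label{eq:cvar}
F(x)=\min_{\tau\in\R}\big\{\tau+\E\,v(f(x;\xi)-\tau)\big\},\qquad
v(r)=\frac{\varepsilon}{1-\beta}\log\big(1+e^{r/\varepsilon}\big).
\end{equation}
The expression in braces is Lipschitz in $\tau$, so it is not strongly convex in $(x,\tau)$. We eliminate $\tau$ by the nested quantile estimation of \cite[Section~4.3]{BKUW}. For an i.i.d.\ sample $S$, define $\tau_S$ and $g_S(x)$ by
\[
\frac1{|S|}\sum_{\xi\in S}v'(f(x;\xi)-\tau_S)=1,\qquad
g_S(x)=\frac1{|S|}\sum_{\xi\in S}v'(f(x;\xi)-\tau_S)\nabla f(x;\xi).
\]
Up to the factor $1-\beta$, this is the estimate used in \cite{BKUW}. It is generally biased, and no convergence theorem is stated for it there.

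\begin{proposition}
Let every $f(\cdot\,;\xi)$ be $\mu$-strongly convex and $L_0$-smooth, with $\mu>0$. Suppose that, for all $x$, $f(x;\xi)$ is integrable and $\nabla f(x;\xi)$ has covariance at most $\sigma^2I$, where $\sigma>0$. Then \eqref{eq:cvar} satisfies \eqref{eq:curv} with
\[
L=L_0+\frac{\sigma^2}{4\varepsilon(1-\beta)}.
\]
Whenever $x_k\ne x^*$, the estimate $g_k=g_{S_k}(x_k)$ satisfies Condition~\ref{con} for all sufficiently large $|S_k|$. With such sample sizes, $\alpha\le1/L$, and $\theta<\theta_*$, the method (stopped if it reaches $x^*$) obeys the bound of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
We have $0<v'<\frac1{1-\beta}$ and $0<v''\le\frac1{4\varepsilon(1-\beta)}$. The minimizer $\tau(x)$ in \eqref{eq:cvar} is the unique solution of $\E v'(f(x;\xi)-\tau)=1$.

Shifting $\tau$ shows that $F-\frac\mu2\|\cdot\|^2$ is given by \eqref{eq:cvar} with $f-\frac\mu2\|\cdot\|^2$ in place of $f$. It is a partial minimum of a jointly convex function, and hence convex.

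Fix $x$, and put $\bar g=\E\nabla f(x;\xi)$ and $g=\E[v'(f(x;\xi)-\tau(x))\nabla f(x;\xi)]$. To bound $F(x+h)$, use the trial value $\tau'=\tau(x)+\ip{\bar g}h+\frac{L_0}2\|h\|^2$. Monotonicity of $v$ and Taylor's formula give
\[
F(x+h)\le\tau'+\E\,v\big(f(x;\xi)-\tau(x)+\ip{\nabla f(x;\xi)-\bar g}h\big)\le F(x)+\ip gh+\frac L2\|h\|^2.
\]
Since $F$ is convex, it follows that $\nabla F(x)=g$ and that \eqref{eq:curv} holds.

The sample mean defining $\tau_S$ is strictly decreasing in $\tau_S$, so the law of large numbers gives $\tau_S\to\tau(x)$ almost surely as $|S|\to\infty$. As $v'$ is bounded and Lipschitz, $g_S(x)\to g$ almost surely. Moreover, $(1-\beta)^2\|g_S(x)\|^2$ is bounded by the sample means of $\|\nabla f(x;\xi)\|^2$, which are uniformly integrable. The convergence therefore holds in mean square. Now apply \eqref{eq:chain}, noting that $R(x_k)\ne0$ when $x_k\neq x^*$.
\end{proof}

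\section{Adaptive sampling with non-convex constraints}\label{sec:nonconvex}

Let $C$ be any nonempty closed set, and let $P$ be a measurable selection of nearest points. The threshold is again given by \eqref{eq:threshold}, with $\ell$ in place of $\delta$. The sufficiency argument adapts estimates familiar from the forward--backward envelope \cite{TSP}.

\begin{theorem}[Closed constraint set]
Assume \eqref{eq:curv} and $0<\alpha\le1/L$. If Condition~\ref{con} holds with
\[
\theta^2<\frac{1-\alpha L}{1-\alpha\mu}=\frac ab,
\]
then the conclusions of Theorem~\ref{thm:nonconvex} hold with $c=\frac\alpha2(a-b\theta^2)$. If $a/b<\theta^2<1$, the failure described in Theorem~\ref{thm:sharp}(ii) occurs for a set $C$ of four points.
\end{theorem}

\begin{proof}
Let $x,y\in C$ and $q=Q(x)$. Since $q$ is a nearest point to $x-\alpha\nabla F(x)$,
\[
2\alpha\ip{\nabla F(x)}{q-y}\le\|x-y\|^2-\|x-q\|^2.
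\]
Bounding $F(q)$ from above and $F(y)$ from below by \eqref{eq:curv} gives
\[
2\alpha(F(q)-F(y))\le b\|x-y\|^2-a\|x-q\|^2.
\]
This is \eqref{eq:three} with $\ell$ in place of $\delta$. The proofs of Theorems~\ref{thm:descent} and~\ref{thm:nonconvex} use no other property of $C$.

For the converse, take unit vectors $y,q\in\R^2$ with $\gamma=\ip yq$ slightly larger than $-\ell/s$. They are linearly independent. As $\gamma$ decreases to $-\ell/s$, the ratio $\|y+q\|^2/\|y-q\|^2=(1+\gamma)/(1-\gamma)$ tends to $a/b$. We may therefore assume \eqref{eq:planar} with $\rho=1$.

Define $A$, $F$, $w_\pm$, and $f$ as in the proof of Theorem~\ref{thm:sharp}, with $\lambda=1$ and with $\eta,\epsilon$ satisfying \eqref{eq:mix}. Let $C=\{w_+,w_-,(q,0),(-q,0)\}$. For large $m$, the point $Q(w_\pm)$ has third coordinate zero. Since $\ip{Ay}q=(s\gamma+\ell)/2>0$, it equals $(\pm q,0)$. For large $\Lambda$, the sampled step from $w_\pm$ again ends at $w_\mp$ with probability $1-\epsilon$ and at $w_\pm$ otherwise. The conclusion follows as before.
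\end{proof}

\section{Conclusion}

For SPGD with $\alpha\le1/L$, it suffices to control the relative error of the projected step. Under this condition we have determined the worst-case linear rate, as well as the critical tolerance for both convex and non-convex constraints. Convex constraints do not worsen the rate when $\theta\le7/9$, but they can prevent convergence when $\theta>\theta_*$. We have not treated the boundary case $\theta=\theta_*$, step sizes above $1/L$, or tests that estimate Condition~\ref{con} from the samples.

\end{document}
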